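\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\fin}{\begin{flushright}$\square$\end{flushright}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\par\nopagebreak\smallskip}

\begin{document}

\begin{center}
{\LARGE\bf A Turnpike Theorem for the Merton Problem\\[2mm] without Commitment, and Its Breakdown\\[2mm] at Low Sharpe Ratios}

\vspace{6mm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
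Ekeland and Pirvu described the equilibrium policies of Merton's problem under non-exponential discounting by an integral equation, which they solved for CRRA utility on a finite horizon. We ask whether the equilibria settle down as the horizon grows. The discount rate varies in a bounded interval $[\rho_-,\rho_+]$. The utilities are general, subject to Inada conditions, Lipschitz risk tolerance and power upper bounds on marginal utility. We give an explicit inequality, which reduces to Merton's finiteness condition when $\rho_-=\rho_+$, under which the infinite horizon equation has exactly one smooth, strictly concave solution satisfying the Inada conditions. Its policy is stationary, and the finite horizon policies converge to it exponentially fast. If the marginal utilities are $O(1/x)$, the inequality says that the Sharpe ratio exceeds $(\rho_+-\rho_-)/(2\sqrt{\rho_-})$.

A condition of this kind is necessary. For logarithmic utility and each non-exponential discount function with $\rho_->0$ we compute a positive critical Sharpe ratio. Above it, the investment and consumption proportions converge uniformly for all final utilities near a logarithmic benchmark. Below it, this fails for final utilities arbitrarily near the benchmark, provided final wealth is valued as a perpetuity, or consumption and final wealth are both discounted by the same mixture of two exponentials.

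\medskip
\noindent{\bf Key words:} Merton problem, Time inconsistency, Turnpike theorem, Uniqueness of equilibrium, Hellinger distance

\medskip
\noindent{\bf JEL classification:} G11, D15, C73\\
{\bf Mathematics Subject Classification (2020):} 91G10, 93E20, 35Q84, 35B40

\section{Introduction}

An investor whose discount rate depends on the delay will not carry out the plan she now regards as best. If she cannot commit, her behavior is modelled as an equilibrium among her successive selves. Ekeland and Pirvu \cite{EP2} showed that in Merton's market such equilibria are produced by an integral equation for a value function. They solved this equation for CRRA utility on a finite horizon.

This paper is about what happens when the horizon recedes. If the equilibria converge to a limit that does not depend on how final wealth is valued, then the theory makes a definite prediction for a long-lived investor. If they do not, today's portfolio hinges on details of the remote future. We show that both cases occur, and that the Sharpe ratio of the market governs the passage from one to the other.

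\head{Existing Research}

With exponential discounting, the insensitivity of optimal policies to a distant horizon is the subject of the turnpike theorems \cite{CH,DRB,Jin}. Their proofs use optimality, which is not available for equilibria.

Without commitment, the finite horizon problem is by now well studied. General equilibrium equations were derived by Yong \cite{Yong} and by Bj\"ork, Khapko and Murgoci \cite{BKM}. When the control enters the volatility, local well-posedness is due to Lei and Pun \cite{LP}. L\"u, Ma and Wang \cite{LMW} proved well-posedness on every finite horizon for bounded, uniformly elliptic data. The work closest to ours is that of Mbodji \cite{Mb}, who treats Merton's problem on a finite horizon with relative risk aversion between two positive constants. He uses the logarithm of marginal utility as the state and solves a fixed point equation for a utility-weighted discount rate, a notion which comes from \cite{MP}. We use that equation too. The estimates in these papers depend on the horizon.

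On an infinite horizon, multiple equilibria are common; see Krusell and Smith \cite{KS}, Ekeland and Lazrak \cite{EL}, and, for Merton's problem, \cite{EP1}. The customary remedy is to select the limit of finite horizon equilibria, as is done in \cite{KKS} for a model with a closed form solution. Numerical methods often fail to converge \cite{MM}. Uniqueness is known for the instantaneous gratification model of Harris and Laibson \cite{HL}, which reduces to an optimization problem, and in discrete time for special transition laws \cite{BRW}. We know of no uniqueness or turnpike theorem for the infinite horizon version of the equation of \cite{EP2} with general utility and discounting.

\head{Our Contributions}

Theorem \ref{main} is such a result. It covers bounded discount rates and Inada utilities with Lipschitz risk tolerance and power upper bounds on marginal utility. Its one further hypothesis is an explicit inequality $\omega>0$, in which the utilities enter only through the exponents of those bounds. Under it there is exactly one infinite horizon value function among smooth, strictly concave functions satisfying the Inada conditions. Competing solutions may depend on time, and no growth bound is imposed on them. The finite horizon policies converge to the infinite horizon policy at any exponential rate below $\omega/2$.

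The proof rests on one estimate. The marginal value of wealth is a sum of contributions from all future dates, and so defines a measure on dates. For two equilibria we integrate the squared Hellinger distance between these measures over the state. When $\omega>0$, this quantity contracts as one moves away from the horizon.

Theorem \ref{log} shows that the restriction on the Sharpe ratio cannot be dropped. For logarithmic utility, every non-exponential discount function with rate bounded away from zero has a critical Sharpe ratio $\theta_c>0$, given by a formula. Above $\theta_c$ the turnpike property holds for nearly logarithmic final utilities. Below $\theta_c$ it fails, if final wealth is valued as a perpetuity, or in the model of \cite{EP2} with a mixture of two exponentials. When the interest rate is also high, the initial stock holding can fail to converge at every level of wealth. As a consequence, for marginal utilities of order $1/x$ the bound on the Sharpe ratio in Theorem \ref{main} cannot be lowered by a factor of nine.

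\head{Organization of the paper}

Section 2 sets up the model. Section 3 states the turnpike theorem and the three lemmas behind it. Section 4 finds the critical Sharpe ratio for logarithmic utility. All proofs are in the Appendix.

\section{The problem formulation}

\subsection{The model description}

There is a savings account with interest rate $r>0$, and a stock with price
$$dS(t)=S(t)[(r+\mu)\,dt+\sigma\,dW(t)],\qquad \mu,\sigma>0,$$
where $W$ is a Brownian motion. We write
$$\theta\triangleq\frac{\mu}{\sigma},\qquad \nu\triangleq\frac{\theta^2}{2},\qquad m\triangleq r+\nu .$$
The number $\theta$ is the Sharpe ratio. The letter $C$ denotes constants that may change from line to line.

\subsection{Investment-consumption policies and wealth processes}

A policy is a pair $F=(F_1,F_2)$ of functions of time and wealth. Here $F_1$ is the amount held in the stock and $F_2>0$ is the flow of consumption. Wealth follows
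\begin{equation}\label{wealth}
d\bar X(s)=[r\bar X(s)+\mu F_1(s,\bar X(s))-F_2(s,\bar X(s))]\,ds+\sigma F_1(s,\bar X(s))\,dW(s).
\end{equation}

\subsection{Utility Function}

Consumption is valued by $U$ and final wealth by $\hat U$. Fix exponents $p_1\le p_2<1$.

\begin{assumption}\label{AU}
The function $U$ is $C^2$ on $(0,\infty)$, with $U''<0$, $U'(0+)=\infty$ and $U'(\infty)=0$. Its risk tolerance $-U'/U''$ is Lipschitz, and
$$U'(x)\le C(x^{p_1-1}+x^{p_2-1}).$$
The function $\hat U$ either satisfies the same conditions or is identically zero.
\end{assumption}

The inverses of $U'$ and $\hat U'$ are denoted by $I$ and $\hat I$.

\subsection{Discount Function}

Consumption is discounted by $h$ and final wealth by $\hat h$.

\begin{assumption}\label{Ah}
The functions $h,\hat h$ are positive and $C^1$ on $[0,\infty)$, with $h(0)=\hat h(0)=1$ and $\int_0^\infty h<\infty$. The rates $-h'/h$ and $-\hat h'/\hat h$ take values in $[\rho_-,\rho_+]$, where $0\le\rho_-\le\rho_+<\infty$.
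\end{assumption}

We put $\Delta\triangleq\rho_+-\rho_-$. The model of \cite{EP2} has $\hat h=h$. Another natural choice is
$$\hat h(a)=h_\infty(a)\triangleq\int_a^\infty h\,\Big/\int_0^\infty h .$$
It arises when final wealth is converted into a perpetuity. Its rate $\int_a^\infty(-h')/\int_a^\infty h$ lies in $[\rho_-,\rho_+]$. Assumptions \ref{AU} and \ref{Ah} are in force throughout.

\subsection{The objective}

Let $T\in(0,\infty]$. The self at time $t$ with wealth $x$ evaluates a policy by
\begin{equation}\label{J}
J(t,x,F)\triangleq\E\left[\int_t^T h(s-t)U\big(F_2(s,\bar X^{t,x}(s))\big)\,ds+\hat h(T-t)\hat U(\bar X^{t,x}(T))\right].
\end{equation}
Here and below, terms carrying a hat are omitted if $T=\infty$ or $\hat U=0$. Our aim is to decide whether the equilibria of this game converge as $T\to\infty$.

\section{The Main Result}

\subsection{The equilibrium policies and the value function}

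\begin{definition}
Let $\zeta$ and $c$ be bounded progressively measurable processes, with $c$ bounded below by a positive constant. Let $J_\epsilon$ be the criterion \eqref{J} when the investor holds the proportion $\zeta$ of her wealth in the stock and consumes at the proportional rate $c$ during $[t,t+\epsilon]$, and afterwards applies $F$ to her actual wealth. We call $F$ an equilibrium policy if, for all $t<T$, $x>0$ and all such $\zeta,c$,
$$\liminf_{\epsilon\downarrow0}\frac{J(t,x,F)-J_\epsilon}{\epsilon}\ge0 .$$
\end{definition}

\begin{definition}\label{value}
A value function is a function $v$ on $[0,T)\times(0,\infty)$ with the following properties.
\begin{itemize}
\item[(i)] Both $v$ and $v_x$ are $C^{1,2}$, and $v_{xx}<0$, $v_x(t,0+)=\infty$, $v_x(t,\infty)=0$. If $T<\infty$ and $\hat U\ne0$, then $v_x(t,x)\to\hat U'(x)$ as $t\uparrow T$.
\item[(ii)] For the policy
\begin{equation}\label{FOC}
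F_1=-\frac{\mu v_x}{\sigma^2v_{xx}},\qquad F_2=I(v_x),
\end{equation}
equation \eqref{wealth} has a positive strong solution on $[t,T)$ from every $(t,x)$, the expression \eqref{J} is defined and absolutely convergent, and
\begin{equation}\label{IE}
v(t,x)=J(t,x,F).
\end{equation}
\end{itemize}
\end{definition}

Equation \eqref{IE} is the integral equation of \cite{EP2}. Set
$$K_p\triangleq p\Big(r+\frac{\theta^2}{2(1-p)}\Big),\qquad
\omega_0\triangleq\min_{p\in\{p_1,p_2\}}\frac{\rho_--K_p-|p|\Delta}{1-p},\qquad
\omega\triangleq\omega_0-\frac{\Delta^2}{4\theta^2}.$$

\begin{theorem}\label{main}
For each finite $T$ there is exactly one value function, and its policy $F^T$ is an equilibrium policy. If $\omega>0$, then the following also hold.
\begin{itemize}
\item[(a)] For $T=\infty$ there is exactly one value function. It does not depend on $t$, and its policy $F^\infty$ is an equilibrium policy.
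\item[(b)] For every $\lambda<\omega/2$ and every compact set $\mathcal K\subset(0,\infty)$ there is a constant $C$, independent of $T$, such that
$$|F^T(t,x)-F^\infty(x)|\le Ce^{-\lambda(T-t)},\qquad x\in\mathcal K,\quad 0\le t\le T-1 .$$
In particular the limit depends on neither $\hat U$ nor $\hat h$.
\item[(c)] If $-xU''(x)/U'(x)$ stays in $[1-p_2,1-p_1]$ and tends to $1-p$ as $x\to\infty$, then
$$\lim_{x\to\infty}\frac{F_1^\infty(x)}{x}=\frac{\mu}{(1-p)\sigma^2}.$$
\end{itemize}
\end{theorem}

The proof is in Appendix A. The first sentence of the theorem is a version of Mbodji's result \cite{Mb}, which we need under our hypotheses. The new content is (a)--(c).

\begin{remark}
If $\Delta=0$, the condition $\omega>0$ is Merton's condition $\rho_->K_p$ for $p=p_1,p_2$. If $xU'(x)$ and $x\hat U'(x)$ are bounded, as they are for logarithmic and for bounded utilities, we may take $p_1=p_2=0$. The condition then reads
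\begin{equation}\label{sharpe}
\theta>\frac{\rho_+-\rho_-}{2\sqrt{\rho_-}} .
\end{equation}
If $p_2<0$, the condition holds for all large $\theta$, whatever the discount function. This includes integrable hyperbolic discounting, for which $\rho_-=0$. For a numerical illustration take $\theta=0.4$, $r=2\%$ and $\rho_-=4\%$. The theorem applies for $\rho_+<20\%$ when $p_1=p_2=0$, and for $\rho_+<12\%$ when $p_1=p_2=-1$.
\end{remark}

\subsection{The equation for the effective discount rate}

We take $z=-\log v_x$ as the state variable. Consumption is then $Y(z)\triangleq I(e^{-z})$. Put
$$G(z)\triangleq\frac{d}{dz}U(Y(z))=e^{-z}Y'(z),\qquad q_i\triangleq\frac{p_i}{1-p_i}>-1,\qquad w(z)\triangleq e^{q_1z}+e^{q_2z},$$
and define $\hat Y,\hat G$ in the same way from $\hat U$. Since $Y'$ is the risk tolerance evaluated at $Y$, Assumption \ref{AU} says that $\log G$ is Lipschitz and $Y\le Ce^zw$. Hence $Y'(z)\le C\int_{z-1}^zY'\le CY(z)$, and so $G\le Cw$.

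Let $\cR$ be the set of measurable functions $\rho:[0,T)\times\R\to[\rho_-,\rho_+]$. For $\rho\in\cR$ consider
\begin{equation}\label{Z}
dZ(s)=[m-\rho(s,Z(s))]\,ds+\theta\,dW(s),\qquad Z(t)=z .
\end{equation}
A scalar equation with bounded measurable drift and constant nonzero volatility has a pathwise unique strong solution \cite{Zv}. Define
$$f(t,s,z)\triangleq\E\,U(Y(Z(s))),\qquad \hat f(t,z)\triangleq\E\,\hat U(\hat Y(Z(T))).$$

\begin{lemma}\label{linear}
The function $f$ is continuous and has a continuous derivative $g\triangleq f_z\ge0$, with $g(s,s,\cdot)=G$. In the sense of distributions on $\{t<s\}$,
\begin{equation}\label{FP}
-f_t=\nu f_{zz}+(m-\rho)g,\qquad -g_t=\nu g_{zz}+((m-\rho)g)_z .
\end{equation}
The following hold with constants independent of $\rho$ and $T$.
\begin{itemize}
\item[(i)] $|g/G-1|\le C\sqrt{s-t}$ for $s-t\le1$.
\item[(ii)] Let $\omega'<\omega_0$. Then $g$ and its local H\"older constants, of exponent $1/4$ in $t$ and $1/2$ in $z$, are at most $Ce^{(\rho_--\omega')(s-t)}w(z)$. Also $\E|U(Y(Z(s)))|\le Ce^{C|z|}(1+e^{(\rho_--\omega')(s-t)})$.
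\item[(iii)] Let $\rho_n\to\rho$ almost everywhere and $G_n\to G$ pointwise, with uniform bounds on $G_n/w$ and on the Lipschitz constants of $\log G_n$. Then the above bounds on $g_n$ are uniform, and $g_n\to g$ locally uniformly in $(t,z)$.
\end{itemize}
The same statements hold for $\hat f$ and $\hat g\triangleq\hat f_z$, with $s=T$.
\end{lemma}

The proof is in Appendix B. Now set
\begin{align*}
P(t,z)&\triangleq\int_t^Th(s-t)g(t,s,z)\,ds+\hat h(T-t)\hat g(t,z),\\
Q(t,z)&\triangleq-\int_t^Th'(s-t)g(t,s,z)\,ds-\hat h'(T-t)\hat g(t,z).
\end{align*}
Suppose that $T<\infty$ or $\omega_0>0$. Since $h(a),\hat h(a)\le e^{-\rho_-a}$, Lemma \ref{linear} gives
\begin{equation}\label{Pbound}
C^{-1}\min(1,T-t)\,G\le P\le Cw,\qquad \rho_-P\le Q\le\rho_+P .
\end{equation}
It also shows that $P$ and $Q$ are locally equicontinuous as $\rho$ ranges over $\cR$, with H\"older constants in $z$ at most $Cw$. If $\omega_0>0$, all these bounds are uniform in $T$.

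\begin{lemma}\label{reduction}
Suppose that $T<\infty$ or $\omega_0>0$. Value functions correspond one-to-one to solutions $\rho\in\cR$ of
\begin{equation}\label{fix}
\rho=Q/P .
\end{equation}
For such a solution $P_z$ is continuous on $\{t<T\}$, and the policy is given by
\begin{equation}\label{policy}
X(t,z)\triangleq\int_{-\infty}^ze^yP(t,y)\,dy,\qquad F_1(t,X(t,z))=\frac{\mu}{\sigma^2}e^zP(t,z),\qquad F_2(t,X(t,z))=Y(z).
\end{equation}
It is an equilibrium policy.
\end{lemma}

The proof is in Appendix C. The ratio $Q/P$ is the utility-weighted discount rate of \cite{MP,Mb}.

\subsection{The contraction estimate}

Consider two solutions $\rho_1,\rho_2$ of \eqref{fix} with the same market and the same $U,h,\hat h$. Their final utilities may differ. Each horizon is either a common finite $T$ or, if $\omega_0>0$, infinite. Extend $g_i$ by zero for $s$ beyond the horizon, and put $\hat g_i=0$ if there is no final term. Define
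$$H(t,z)\triangleq\int_t^\infty h(s-t)\big(\sqrt{g_1}-\sqrt{g_2}\big)^2ds+\hat h(T-t)\big(\sqrt{\hat g_1}-\sqrt{\hat g_2}\big)^2 .$$
By the Cauchy--Schwarz inequality,
\begin{equation}\label{HP}
H\le P_1+P_2,\qquad |P_1-P_2|+|Q_1-Q_2|\le C\sqrt{(P_1+P_2)H}.
\end{equation}

\begin{lemma}\label{key}
Let $\varphi>0$ be a $C^2$ function such that $q\triangleq-\varphi'/\varphi$ and $q'$ are bounded and $q'\ge0$. Put
$$\Lambda\triangleq\frac{\Delta^2}{4\theta^2}+\sup_z\max_\pm\big[\nu q^2+mq+|q|\Delta-(1+q)\rho_\pm\big].$$
Then, for finite times $t_1\le t_2$ not exceeding either horizon,
$$\int_\R\varphi(z)H(t_1,z)\,dz\le e^{\Lambda(t_2-t_1)}\int_\R\varphi(z)H(t_2,z)\,dz .$$
\end{lemma}

The proof is in Appendix D. Estimating an information distance between two diffusions by the difference of their drifts is a standard route to uniqueness for nonlinear Fokker--Planck equations; see \cite{BRS,La}. The additional point here is that \eqref{fix} bounds the difference of the drifts by the distance itself, at each state. The estimate therefore closes without any bound on the derivatives of $\rho$.

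\section{Logarithmic Preferences}

In this section $U(x)=\log x$, $p_1=p_2=0$ and $\rho_->0$. Thus $G=1$ and $\omega_0=\rho_-$. Let $c_0\triangleq1/\int_0^\infty h$. For $T=\infty$ the constant $\rho=c_0$ solves \eqref{fix}, and it gives the linear policy
$$F^\circ(x)=\Big(\frac{\mu}{\sigma^2}x,\ c_0x\Big).$$
Under \eqref{sharpe} this policy is the turnpike for every $\hat U$ satisfying Assumption \ref{AU}. In that case the proportions $F^T/x$ converge uniformly in $x$, by \eqref{policy} and \eqref{Prate} below.

To study smaller Sharpe ratios, define
$$\phi(a)\triangleq c_0\Big(h(a)-c_0\int_a^\infty h\Big),\qquad \Phi(\xi)\triangleq\int_0^\infty e^{-\xi a}\phi(a)\,da\quad(\re\xi>-\rho_-),$$
and let $\theta_c\ge0$ be given by
\begin{equation}\label{thetac}
\theta_c^2\triangleq2\sup\big\{\re\xi\cdot|\Phi(\xi)|^2:\ \re\xi>0,\ \re\Phi(\xi)=0\big\}.
\end{equation}

\begin{lemma}\label{positive}
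The number $\theta_c$ is finite. It is positive if and only if $h$ is not an exponential.
\end{lemma}

The proof is in Appendix E. We measure the distance from $\hat U$ to the benchmark $c_0^{-1}\log x$ by
$$\dist(\hat U)\triangleq\sup_{x>0}\delta_{\hat U}(x),\qquad \delta_{\hat U}(x)\triangleq|c_0x\hat U'(x)-1|+|c_0x^2\hat U''(x)+1| .$$

\begin{theorem}\label{log}
Let $U=\log$ and $\rho_->0$.
\begin{itemize}
\item[(a)] If $\theta>\theta_c$, there are $\epsilon,\lambda,C>0$ such that $\dist(\hat U)\le\epsilon$ implies
$$|F^T(t,x)-F^\circ(x)|\le Cxe^{-\lambda(T-t)}\qquad\mbox{for all }x>0,\ 0\le t<T<\infty .$$
\item[(b)] Let $\theta<\theta_c$. Suppose that either $\hat h=h_\infty$, or $\hat h=h$ and $h$ is a convex combination of two exponentials. Then there is $\eta>0$ with the following property. For every $\epsilon>0$ there is a final utility $\hat U$ satisfying Assumption \ref{AU}, with $\dist(\hat U)\le\epsilon$ and $\delta_{\hat U}(x)\to0$ as $x\to0$ and $x\to\infty$, such that
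$$\limsup_{T\to\infty}\ \sup_{x>0}\Big|\frac{F_1^T(0,x)}{x}-\frac{\mu}{\sigma^2}\Big|\ge\eta .$$
If moreover $r\ge\rho_++2\Delta$, then $\hat U$ can be chosen so that, for every $x>0$,
$$\liminf_{T\to\infty}\frac{F_1^T(0,x)}{x}\le\frac{\mu}{\sigma^2}-\eta,\qquad
\limsup_{T\to\infty}\frac{F_1^T(0,x)}{x}\ge\frac{\mu}{\sigma^2}+\eta .$$
\item[(c)] If $\theta<\theta_c$, the infinite horizon problem has uncountably many value functions.
\end{itemize}
\end{theorem}

The proof is in Appendix F. Note that in (b) each finite horizon problem has a unique value function, and that $\eta$ does not shrink with $\epsilon$.

\begin{remark}\label{two}
Let $h(a)=\beta_1e^{-d_1a}+\beta_2e^{-d_2a}$, with $\beta_i>0$ and $0<d_1<d_2$. Put $B\triangleq c_0(-h'(0)-c_0)$. Since $\phi(0)=0$ and $\phi'(0)=-B$,
$$\Phi(\xi)=\frac{-B}{(\xi+d_1)(\xi+d_2)},\qquad
\theta_c^2=2B^2\max_{x>0}\frac{x}{(x+d_1)(x+d_2)(2x+d_1+d_2)^2}.$$
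Given $0<\Delta\le\rho_-/2$, take $d_1=\rho_-$, $d_2=2\rho_-$ and $\beta_2=\Delta/\rho_-$. The rate of $h$ lies in $[\rho_-,\rho_+]$, and
$$B=\frac{2(1-\beta_2)}{(2-\beta_2)^2}\,\rho_-\Delta\ge\frac49\,\rho_-\Delta .$$
Choosing $x=\rho_-/2$ gives $\theta_c>\Delta/(18\sqrt{\rho_-})$. Hence Theorem \ref{main} becomes false if the $2$ in \eqref{sharpe} is replaced by $18$.
\end{remark}

\begin{remark}
Between $\theta_c$ and the bound \eqref{sharpe} we prove convergence only for small $\dist(\hat U)$. We also leave open whether (b) holds with $\hat h=h$ for every discount function.
\end{remark}

\section{Appendix}

We write $\cE_a\triangleq\exp(a\nu\partial_z^2)$ for the heat semigroup. We shall use the concave function
$$\Omega(q)\triangleq(1+q)\rho_--|q|\Delta-\nu q^2-mq .$$
For $q=p/(1-p)$ it equals $(\rho_--K_p-|p|\Delta)/(1-p)$, so its minimum on $[q_1,q_2]$ is $\omega_0$. Given $\omega'<\omega_0$, choose $\epsilon>0$ such that $q_1-\epsilon>-1$ and $\Omega\ge\omega'$ on $[q_1-\epsilon,q_2+\epsilon]$. For $y\in\R$ put
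\begin{equation}\label{weight}
\varphi_y(z)\triangleq\big(e^{(q_1-\epsilon)(z-y)}+e^{(q_2+\epsilon)(z-y)}\big)^{-1}.
\end{equation}
Then $q=-\varphi_y'/\varphi_y$ increases from $q_1-\epsilon$ to $q_2+\epsilon$. Moreover $\varphi_y''=(q^2-q')\varphi_y\le q^2\varphi_y$ and $\int\varphi_yw\,dz\le Cw(y)$.

\head{A\quad Proof of Theorem \ref{main}}

By Lemma \ref{reduction} it is enough to study \eqref{fix}.

\emph{Existence.} Let $T<\infty$ or $\omega_0>0$. The set $\cR$ is closed and convex in $L^1(e^{-t-|z|}dt\,dz)$. The map $\rho\mapsto Q/P$ sends $\cR$ into itself, and it is continuous by Lemma \ref{linear}(ii),(iii). Its image is relatively compact, by \eqref{Pbound} and the equicontinuity of $P$ and $Q$. Schauder's theorem gives a fixed point.

\emph{Uniqueness.} Apply Lemma \ref{key} with the weight \eqref{weight} to two solutions of the same problem. If $T<\infty$, then $H(T,\cdot)=0$ and hence $H=0$.

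Now let $\omega>0$ and $0<\lambda<\omega/2$. Taking $\omega'$ close to $\omega_0$ we get $\Lambda\le\Delta^2/(4\theta^2)-\omega'\le-2\lambda$. Since $H\le P_1+P_2\le Cw$, Lemma \ref{key} yields
\begin{equation}\label{Hrate}
\int_y^{y+1}H(t,z)\,dz\le Ce^{-2\lambda(t_2-t)}w(y),\qquad y\in\R .
\end{equation}
If both horizons are infinite, we let $t_2\to\infty$ and get $H=0$. In both cases $\rho_1=\rho_2$ by \eqref{HP}. A time shift of an infinite horizon solution is again a solution, so the solution does not depend on $t$. This proves the first assertion and (a).

\emph{Proof of (b).} Compare the solutions with horizons $T$ and $\infty$. Let $\delta P$ and $\delta Q$ be the differences of the corresponding functions. By \eqref{HP} and \eqref{Hrate} with $t_2=T$, their norms in $L^2(y,y+1)$ at time $t$ are at most $Ce^{-\lambda(T-t)}w(y)$. Equation \eqref{Peq} below gives, for $t\le T-1$,
$$\delta P(t)=\cE_1\,\delta P(t+1)+\int_0^1\big[\partial_z\cE_a(m\,\delta P-\delta Q)-\cE_a\,\delta Q\big](t+a)\,da .$$
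If $\|\psi\|_{L^2(y,y+1)}\le w(y)$ for all $y$, then the Cauchy--Schwarz inequality on each unit interval gives $|\cE_a\psi|+|\partial_z\cE_a\psi|\le Ca^{-3/4}w$ for $a\le1$. Therefore
\begin{equation}\label{Prate}
|P^T-P^\infty|\le Ce^{-\lambda(T-t)}w,\qquad |X^T-X^\infty|\le Ce^{-\lambda(T-t)}e^zw .
\end{equation}
For $x\in\mathcal K$, the solutions $z$ of $X^T(t,z)=x$ and of $X^\infty(z)=x$ lie in a fixed compact set, by \eqref{Pbound}. On that set $X_z^\infty$ is bounded below, so the two solutions differ by $O(e^{-\lambda(T-t)})$. Since $Y$ and $P^\infty$ are $C^1$, (b) follows from \eqref{policy}.

\emph{Proof of (c).} The ratio $Y'/Y$ is the reciprocal of the relative risk aversion. It lies in $[1+q_1,1+q_2]$ and tends to $1+q$ at $+\infty$, where $q=p/(1-p)$. Hence $G(y+\cdot)/G(y)$ tends to $e^{qz}$ as $y\to\infty$, with the uniform bounds required in Lemma \ref{linear}(iii). For this datum the solution of \eqref{fix} is $\rho^\infty(y+\cdot)$, and the function $P$ is $P_y\triangleq P^\infty(y+\cdot)/G(y)$.

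These solutions are locally equicontinuous, and every limit point solves \eqref{fix} for the datum $e^{qz}$. By (a) the limit is unique. It is therefore invariant under translations, and so it is constant. Thus $P_y$ tends to a positive multiple of $e^{qz}$. At $x=X^\infty(y)$, dominated convergence gives
$$\frac{F_1^\infty(x)}{x}=\frac{\mu}{\sigma^2}\,\frac{P_y(0)}{\int_{-\infty}^0e^zP_y(z)\,dz}\longrightarrow\frac{\mu}{\sigma^2}(1+q)=\frac{\mu}{(1-p)\sigma^2}.$$
\fin

\head{B\quad Proof of Lemma \ref{linear}}

Let $w_0$ be either $w$ or $G$. Put $\|\psi\|\triangleq\sup|\psi|/w_0$ and
$$\|\psi\|_{1/2}\triangleq\|\psi\|+\sup_{z\in\R,\ 0<|y|\le1}\frac{|\psi(z+y)-\psi(z)|}{|y|^{1/2}w_0(z)} .$$
Since $\log w_0$ is Lipschitz, the Gaussian kernel gives, for $0<a\le1$,
\begin{equation}\label{heat}
\begin{aligned}
\|\cE_a\psi\|+a^{1/2}\|\partial_z\cE_a\psi\|+a^{3/4}\|\partial_z\cE_a\psi\|_{1/2}&\le C\|\psi\|,\\
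\|\cE_a\psi\|_{1/2}+a^{-1/4}\|\cE_a\psi-\psi\|+a^{3/4}\|\partial_z^2\cE_a\psi\|&\le C\|\psi\|_{1/2}.
\end{aligned}
\end{equation}

\emph{Step 1: bounded time intervals.} Fix $s$ and, for the moment, define $g$ by
\begin{equation}\label{mild}
g(t)=\cE_{s-t}G+\int_t^s\partial_z\cE_{t'-t}\big[(m-\rho(t'))g(t')\big]\,dt' .
\end{equation}
By \eqref{heat}, Picard iteration gives a unique solution with $\|g(t)\|$ locally bounded. The equation can be restarted at any intermediate time, and $\|g(t)\|\le C\|g(t')\|$ for $t\le t'\le t+1$. Since $|\cE_aG-G|\le C\sqrt a\,G$, the choice $w_0=G$ gives (i). It also shows that $g$ is continuous in $s$.

From now on take $w_0=w$. By \eqref{heat}, $\|g(t)\|_{1/2}$ is at most $C\|g(t+1)\|$ if $s-t\ge1$, and at most $C\|G\|_{1/2}$ otherwise. Moreover $\|g(t)-g(t')\|\le C(t'-t)^{1/4}\|g(t')\|_{1/2}$ for $t\le t'\le t+1$. In the situation of (iii) the $g_n$ are therefore locally equicontinuous. Every limit point solves \eqref{mild} by dominated convergence, so (iii) follows from uniqueness.

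\emph{Step 2: identification.} Call the data smooth if $\rho$ and $(\log G)'$ have bounded derivatives of all orders. For smooth data $f$ solves Kolmogorov's equation. Its derivative
$$f_z=\E\Big[G(Z(s))\exp\Big(-\int_t^s\rho_z(t',Z(t'))\,dt'\Big)\Big]$$
is smooth and positive, and is $O(G)$ together with its derivatives. Hence $f_z=g$, and
\begin{equation}\label{fmild}
f(t)=\cE_{s-t}[U\circ Y]+\int_t^s\cE_{t'-t}\big[(m-\rho(t'))g(t')\big]\,dt' .
\end{equation}
General data are approximated by mollifying $\rho$ and $\log G$, keeping the value $U(Y(0))$ fixed. The Girsanov densities of \eqref{Z} converge in probability and have bounded moments, so $f$ converges pointwise. Thus \eqref{fmild} and $g\ge0$ hold in general. This gives the continuity of $f$, the identity $f_z=g$, and \eqref{FP}.

\emph{Step 3: long time intervals.} Put $b\triangleq\rho_--\omega'$. For $q\in[q_1-\epsilon,q_2+\epsilon]$ we have
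\begin{equation}\label{growth}
\nu q^2+q(m-\rho)\le\rho_--\Omega(q)\le b .
\end{equation}
Testing \eqref{FP} with $\varphi_y$ therefore gives $\int\varphi_yg(t)\,dz\le Ce^{b(s-t)}w(y)$ for all $y$. Consequently $\|\cE_ag(t+a)\|\le C_ae^{b(s-t)}$. Restarting \eqref{mild} at $t+a$ we obtain
$$\|g(t)\|\le C_ae^{b(s-t)}+C\sqrt a\,\|g(t+a)\| .$$
Fix $a$ so small that $C\sqrt a\le e^{ba}/2$. Induction gives $\|g(t)\|\le Ce^{b(s-t)}$, and Step 1 gives the H\"older bounds.

Finally, \eqref{growth} and It\^o's formula give $\E e^{qZ(s)}\le e^{qz+b(s-t)}$. Since $G\le Cw$, we have $|U(Y(z))|\le C(1+e^{(q_1-\epsilon)z}+e^{(q_2+\epsilon)z})$. This completes the proof of (ii). The argument for $\hat f$ is the same.
\fin

\head{C\quad Proof of Lemma \ref{reduction}}

For $\rho\in\cR$, define $V$ and $N$ by the formulas for $P$ and $Q$ with $f,\hat f$ in place of $g,\hat g$. By Lemma \ref{linear} they are continuous, with $V_z=P$ and $N_z=Q$. Multiplying \eqref{FP} by $h(s-t)$, integrating over $s$ and adding the final term, we get, in the sense of distributions,
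\begin{align}
-V_t&=\nu P_z+(m-\rho)P+U(Y)-N,\label{Veq}\\
-P_t&=\nu P_{zz}+((m-\rho)P)_z+G-Q.\label{Peq}
\end{align}

\emph{From a solution of \eqref{fix} to a value function.} Here $(m-\rho)P=mP-Q$ is H\"older in $z$. Duhamel's formula for \eqref{Peq} and the bounds \eqref{heat} show that $P_z$ is continuous and $O(w)$, locally in $t<T$. Define $X$ by \eqref{policy}. Multiplied by $e^z$, equation \eqref{Peq} is the $z$-derivative of
\begin{equation}\label{budget}
X_t+\nu X_{zz}+(r-\nu)X_z-rX+Y=\rho X_z .
\end{equation}
The functions $X,X_z,X_{zz},Y$ tend to zero as $z\to-\infty$, so \eqref{budget} holds. It shows that $X\in C^{1,2}$, and \eqref{Veq} shows that $V\in C^{1,2}$.

By \eqref{Pbound}, $X(t,\cdot)$ maps $\R$ onto $(0,\infty)$ with positive derivative. Define $v(t,X(t,z))\triangleq V(t,z)$. Then $v_x=V_z/X_z=e^{-z}$ and $v_{xx}=-e^{-z}/X_z$, so \eqref{FOC} is \eqref{policy}. If there is a final term, then $P\to\hat G$ and $X\to\hat Y$ as $t\uparrow T$. By It\^o's formula and \eqref{budget},
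$$dX(s,Z(s))=(rX+\theta^2X_z-Y)\,ds+\theta X_z\,dW(s).$$
This is \eqref{wealth}. Hence $v=J(\cdot,\cdot,F)$, and $v$ is a value function.

\emph{The equilibrium property.} Regard $N$ as a function of $(t,x)$. The policy \eqref{FOC} maximizes the concave expression in brackets below, so \eqref{Veq} reads
\begin{equation}\label{HJB}
v_t+\max_{\zeta,c}\Big[(r+\mu\zeta-c)xv_x+\tfrac12\sigma^2\zeta^2x^2v_{xx}+U(cx)\Big]=N .
\end{equation}
The bound $X\le Ce^zw$ gives $v_x\le C(x^{p_1-1}+x^{p_2-1})$, and $0\le N_x\le\rho_+v_x$. Thus $v$ and $N$ grow at most polynomially in $x+1/x$, locally uniformly in $t$.

Let $X_\epsilon$ be the wealth under a deviation. The suprema of $X_\epsilon$ and $1/X_\epsilon$ over $[t,t+\epsilon]$ have moments of all orders, bounded as $\epsilon\downarrow0$. It\^o's formula, \eqref{HJB} and localization give
$$\E\Big[\int_t^{t+\epsilon}U(cX_\epsilon)\,ds+v(t+\epsilon,X_\epsilon(t+\epsilon))\Big]\le v(t,x)+\epsilon N(t,x)+o(\epsilon).$$
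The quantity $J_\epsilon$ equals the left side plus $\E R_\epsilon(X_\epsilon(t+\epsilon))+O(\epsilon^2)$. Here $R_\epsilon$ is the criterion $J(t+\epsilon,\cdot,F)$ computed with the weights $h(s-t)-h(s-t-\epsilon)$ and $\hat h(T-t)-\hat h(T-t-\epsilon)$. By Lemma \ref{linear}(ii) and dominated convergence, $R_\epsilon/\epsilon\to-N(t,\cdot)$ locally uniformly. Also $|R_\epsilon'|\le\epsilon\rho_+v_x(t+\epsilon,\cdot)$, so the limit may be taken under the expectation. Hence $J_\epsilon\le v(t,x)+o(\epsilon)$.

\emph{From a value function to a solution of \eqref{fix}.} Given $v$, define $X\in C^{1,2}$ by $v_x(t,X(t,z))=e^{-z}$, and define a continuous function $\rho$ by \eqref{budget}. We do not yet know that $\rho$ is bounded. By It\^o's formula, $Z(s)=-\log v_x(s,\bar X(s))$ solves \eqref{Z}. The drift is locally bounded, so pathwise uniqueness holds. Hence $Z$ is Markov and is nondecreasing in its starting point.

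Let $V(t,z)=v(t,X(t,z))$. Let $N(t,z)$ be the expectation \eqref{J} at $x=X(t,z)$, with $-h',-\hat h'$ in place of $h,\hat h$. By \eqref{IE}, the Markov property and Fubini's theorem,
$$V(s,Z(s))+\int_t^s\big[U(Y(Z(t')))-N(t',Z(t'))\big]\,dt'$$
is a martingale. Comparing with It\^o's formula, we find that along $Z$ the function $N$ agrees almost everywhere with
$$\tilde N\triangleq v_t(t,X)+e^{-z}(rX+\nu X_z-Y)+U(Y).$$
Until $Z$ leaves a bounded interval, its law is equivalent to that of $z+\theta W$. So $N=\tilde N$ Lebesgue almost everywhere. Since $v_{tx}X_z=-v_{xx}X_tX_z=e^{-z}X_t$, differentiation gives
$$\tilde N_z=e^{-z}\big[X_t+\nu X_{zz}+(r-\nu)X_z-rX+Y\big]=\rho e^{-z}X_z=\rho V_z .$$
The functions $N-\rho_-V$ and $\rho_+V-N$ are expected utilities with nonnegative weights, so they are nondecreasing in $z$. By continuity the same holds with $\tilde N$ in place of $N$. As $V_z>0$, we conclude that $\rho\in\cR$.

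If there is a final term, it follows that $Z(T)$ exists and $\bar X(T)=\hat Y(Z(T))$. Thus $V$ and $N$ are the functions attached to $\rho$ at the start of this proof. Hence $P=V_z=e^{-z}X_z$ and $Q=N_z=\rho P$. Since $X(t,-\infty)=0$, the two constructions are inverse to each other.
\fin

\head{D\quad Proof of Lemma \ref{key}}

\emph{Step 1: a differential inequality.} Put $k\triangleq\sqrt{g_1g_2}$ and $\bar\rho\triangleq(\rho_1+\rho_2)/2$. For smooth data, with $\ell=\log(g_1/g_2)$, equation \eqref{FP} gives
$$-k_t=\nu k_{zz}+((m-\bar\rho)k)_z+\frac k4\big[\nu\ell_z^2-(\rho_1-\rho_2)\ell_z\big].$$
Minimizing over $\ell_z$, we obtain
\begin{equation}\label{kineq}
-k_t\ge\nu k_{zz}+((m-\bar\rho)k)_z-\frac{(\rho_1-\rho_2)^2}{16\nu}\,k .
\end{equation}
This computation does not use \eqref{fix}. By Lemma \ref{linear}(iii), inequality \eqref{kineq} holds in the sense of distributions for general data. It also holds for $\hat k\triangleq\sqrt{\hat g_1\hat g_2}$.

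Let $P_{12},Q_{12}$ be defined like $P,Q$, with $k,\hat k$ in place of $g,\hat g$. Then $H=P_1+P_2-2P_{12}$. Put
$$D\triangleq Q_1+Q_2-2Q_{12},\qquad R\triangleq2\bar\rho P_{12}-2Q_{12}.$$
Since $k=G$ at $t=s$, integrating \eqref{kineq} as in \eqref{Peq} gives
$$-\partial_tP_{12}\ge\nu\partial_z^2P_{12}+\partial_z((m-\bar\rho)P_{12})+G-Q_{12}-\frac{(\rho_1-\rho_2)^2}{16\nu}P_{12}.$$
Subtract twice this inequality from the sum of the equations \eqref{Peq} for $P_1$ and $P_2$, and use $\rho_iP_i=Q_i$. The source $G$ cancels, and we are left with
\begin{equation}\label{Hineq}
-H_t\le\nu H_{zz}+(mH-D+R)_z-D+\frac{(\rho_1-\rho_2)^2}{8\nu}P_{12}.
\end{equation}

\emph{Step 2: pointwise bounds.} We claim that
\begin{equation}\label{three}
\rho_-H\le D\le\rho_+H,\qquad (\rho_1-\rho_2)^2P_{12}\le\Delta^2H,\qquad |R|\le\Delta H .
\end{equation}
Fix $(t,z)$. In the Hilbert space $L^2(t,\infty)\oplus\R$ let
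$$\psi_i\triangleq\Big(\sqrt{h(\cdot-t)g_i},\ \sqrt{\hat h(T-t)\hat g_i}\Big),\qquad e_i\triangleq\psi_i/|\psi_i| .$$
Let $M$ be the operator that multiplies the first component by $-(h'/h)(\cdot-t)$ and the second by $-(\hat h'/\hat h)(T-t)$. It is self-adjoint, and $\rho_-\le M\le\rho_+$. We have
$$H=|\psi_1-\psi_2|^2,\quad D=\langle M(\psi_1-\psi_2),\psi_1-\psi_2\rangle,\quad P_{12}=\langle\psi_1,\psi_2\rangle,\quad Q_{12}=\langle M\psi_1,\psi_2\rangle .$$
The first bound in \eqref{three} is now clear. Equation \eqref{fix} says that $\rho_i=\langle Me_i,e_i\rangle$. Expanding the inner products, we get
\begin{align*}
H&=(|\psi_1|-|\psi_2|)^2+|\psi_1||\psi_2|\,|e_1-e_2|^2,\\
\rho_1-\rho_2&=\big\langle\big(M-\tfrac12(\rho_-+\rho_+)\big)(e_1-e_2),\,e_1+e_2\big\rangle,\\
R&=|\psi_1||\psi_2|\,\big\langle(M-\bar\rho)(e_1-e_2),\,e_1-e_2\big\rangle .
\end{align*}
The second line gives $|\rho_1-\rho_2|\le\Delta|e_1-e_2|$. Together with $P_{12}\le|\psi_1||\psi_2|$ and the first line, this proves the second bound. The third bound follows from the first and third lines, because $\|M-\bar\rho\|\le\Delta$.

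\emph{Step 3: integration.} We may assume that $\int\varphi H(t_2)\,dz<\infty$. Let $\varphi_n\triangleq\varphi/(1+n^{-1}\cosh Lz)$, with $L$ so large that $\varphi_nw$ is integrable. Then $|\varphi_n'|+|\varphi_n''|\le C\varphi_n$ uniformly in $n$. Since $H\le Cw$, we can test \eqref{Hineq} with $\varphi_n$. By \eqref{three} and Gronwall's lemma, $\int\varphi_nH(t)\,dz$ is bounded on $[t_1,t_2]$ uniformly in $n$. Hence $\int\varphi H(t)\,dz$ is bounded too, and we can let $n\to\infty$ by dominated convergence.

Using $\varphi''\le q^2\varphi$, the bounds \eqref{three} and $8\nu=4\theta^2$, we get, in integrated form on every subinterval of $[t_1,t_2]$,
$$-\frac{d}{dt}\int\varphi H\,dz\le\int\varphi\Big[\Big(\nu q^2+mq+|q|\Delta+\frac{\Delta^2}{4\theta^2}\Big)H-(1+q)D\Big]dz\le\Lambda\int\varphi H\,dz .$$
The lemma follows.
\fin

\head{E\quad Proof of Lemma \ref{positive}}

We have $\phi(0)=0$ and $\phi'=c_0(h'+c_0h)$. So $\Phi\equiv0$ exactly when $h$ is an exponential, and then $\theta_c=0$. Both $\phi$ and $\phi'$ are $O(e^{-\rho_-a})$. Integration by parts gives
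\begin{equation}\label{Phibound}
|\Phi(\xi)|\le\frac{C}{1+|\xi|}\quad\mbox{for }\re\xi\ge-\rho_-/2,\qquad \xi\Phi(\xi)\to0\quad\mbox{as }\xi\to+\infty .
\end{equation}
In particular $\theta_c<\infty$.

Suppose that $\Phi\not\equiv0$ and that $\Phi$ takes no nonzero imaginary value on $\{\re\xi>0\}$. By the open mapping theorem it omits the whole imaginary axis there. Hence one of the functions $\pm\re(1/\Phi)$ is positive and harmonic on the half-plane. Since $\Phi$ is real on the real axis, Harnack's inequality gives $1/|\Phi(\xi)|\le C\xi$ for real $\xi\ge1$. This contradicts \eqref{Phibound}, so $\theta_c>0$.
\fin

\head{F\quad Proof of Theorem \ref{log}}

Write $c_0\hat G=1+\psi$. At $x=\hat Y(z)$ we have
$$c_0x\hat U'=\int_{-\infty}^0e^y(1+\psi(z+y))\,dy,\qquad -c_0x^2\hat U''=\frac{(c_0x\hat U')^2}{1+\psi(z)} .$$
Throughout this proof $\|\cdot\|$ is the supremum norm in $z$. The formulas show that $\dist(\hat U)$ and $\|\psi\|$ are comparable when either is small. Every Lipschitz $\psi$ with $\|\psi\|\le1/2$ defines a final utility satisfying Assumption \ref{AU}. If $\psi$ vanishes at $\pm\infty$, then $\delta_{\hat U}$ vanishes at $0$ and $\infty$. For $\|\psi\|\le1/2$ the function $P$ is bounded above and below, uniformly in the horizon, and $\rho$ is continuous in time for the norm $\|\cdot\|$. By uniqueness, the solution depends on $t$ and $T$ only through $\tau=T-t$.

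\medskip
\emph{Step 1: linearization.} For $\psi=0$ the solution does not depend on $z$. It is given by
$$P_0(\tau)=\int_0^\tau h+\frac{\hat h(\tau)}{c_0},\qquad \rho_0(\tau)P_0(\tau)=1-h(\tau)-\frac{\hat h'(\tau)}{c_0}.$$
Both $P_0-1/c_0$ and $\rho_0-c_0$ are $O(e^{-\rho_-\tau})$, and both vanish if $\hat h=h_\infty$. Define
$$\phi_\tau(b)\triangleq\frac1{P_0(\tau)}\int_0^b\big(h'+\rho_0(\tau)h\big),\qquad 0\le b\le\tau .$$
Then $|\phi_\tau-\phi|\le Ce^{-\rho_-\tau}$, and $\phi_\tau=\phi$ if $\hat h=h_\infty$.

For general $\psi$ put $u\triangleq\rho-\rho_0$, and use the moving coordinate $z+\int_0^\tau(m-\rho_0)$. Let $\gamma(\tau,a)\triangleq g(t,t+a,\cdot)$ and $\hat\gamma(\tau)\triangleq c_0\hat g(t,\cdot)$. Duhamel's formula gives
\begin{equation}\label{gamma}
\begin{aligned}
\gamma(\tau,a)&=1-\int_0^a\partial_z\cE_b\big[u(\tau-b)\gamma(\tau-b,a-b)\big]\,db,\\
\hat\gamma(\tau)&=1+\cE_\tau\psi-\int_0^\tau\partial_z\cE_b\big[u(\tau-b)\hat\gamma(\tau-b)\big]\,db .
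\end{aligned}
\end{equation}
Equation \eqref{fix} becomes
$$uP=-\int_0^\tau(h'+\rho_0h)(a)\,(\gamma(\tau,a)-1)\,da-c_0^{-1}(\hat h'+\rho_0\hat h)(\tau)\,(\hat\gamma(\tau)-1),$$
where $\rho_0=\rho_0(\tau)$. The weights on the right have total mass zero. So those with $a\ge b$, including the final one, have mass $P_0\phi_\tau(b)$. Replacing $P$ by $P_0$, and $\gamma,\hat\gamma$ by $1$ under the integrals in \eqref{gamma}, we obtain
\begin{equation}\label{volterra}
u(\tau)+\int_0^\tau\phi_\tau(b)\,\partial_z\cE_bu(\tau-b)\,db=\phi_\tau(\tau)\cE_\tau\psi+\mathcal N(\tau),
\end{equation}
where $\mathcal N$ collects the errors.

Put $\delta\triangleq\rho_-/4$. Let $\varpi(\tau)=\varpi(0)e^{\lambda\tau}$ with $\lambda\ge-\delta$. We claim that there is $\eta_0>0$ such that, on any interval $[0,\tau_1]$,
\begin{equation}\label{quad}
\|\psi\|\le\varpi(0),\quad \|u\|\le\varpi\le\eta_0\qquad\Longrightarrow\qquad \|P-P_0\|\le C\varpi,\quad\|\mathcal N\|\le C\varpi^2 .
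\end{equation}
Indeed, $\partial_z\cE_b$ has norm $(\pi\nu b)^{-1/2}$, and $\int_0^\infty e^{-\delta b}(\pi\nu b)^{-1/2}db=(\nu\delta)^{-1/2}$. For $\eta_0\le\sqrt{\nu\delta}/2$, equation \eqref{gamma} therefore gives $\|\gamma(\tau,a)\|\le2e^{\delta a}$. Since $\varpi(\tau-b)\le e^{\delta b}\varpi(\tau)$, it then gives $\|\gamma(\tau,a)-1\|\le Ce^{2\delta a}\varpi(\tau)$. The error made by replacing $\gamma$ by $1$ under the integral is thus at most $Ce^{3\delta a}\varpi(\tau)^2$. The same bounds hold for $\hat\gamma$, up to constants, with $a=\tau$. The weights are $O(e^{-4\delta a})$, and \eqref{quad} follows.

\medskip
\emph{Step 2: the linear estimate.} Let $\mathcal Z$ be the set of $(\xi,k)\in\mathbb C\times\R$ such that
$$1+ik\Phi(\xi)=0,\qquad \re\xi-\nu k^2\ge-\delta .$$
It is compact by \eqref{Phibound}. Let $\lambda_*$ be the maximum of $\re\xi-\nu k^2$ on $\mathcal Z$, with $\lambda_*=-\delta$ if $\mathcal Z$ is empty. The equation $1+ik\Phi(\xi)=0$ has a real solution $k$ exactly when $\Phi(\xi)$ is imaginary and nonzero, and then $k^2=|\Phi(\xi)|^{-2}$. Comparing with \eqref{thetac}, we see that $\lambda_*<0$ if $\theta>\theta_c$, and $\lambda_*>0$ if $\theta<\theta_c$.

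Let $\lambda>\lambda_*$, and write $\mathcal Au$ for the left side of \eqref{volterra}. We claim that, for bounded $u$ and with $C$ independent of $\tau_1$,
\begin{equation}\label{resolvent}
\sup_{\tau\le\tau_1}e^{-\lambda\tau}\|u(\tau)\|\le C\sup_{\tau\le\tau_1}e^{-\lambda\tau}\|\mathcal Au(\tau)\| .
\end{equation}
We use the Wiener--Gelfand theorem \cite{GRS} for the convolution algebra $L^1(\R_+\times\R)$. It says that if the Laplace--Fourier transform of an element $\Gamma$ omits the value $-1$ on $\{\re\xi\ge0\}\times\R$, then $u\mapsto u+\Gamma*u$ has an inverse of the same form.

Take for $\Gamma$ the kernel of $e^{-\lambda b}\phi(b)\partial_z\cE_b$. Its transform is $ik\Phi(\xi+\lambda+\nu k^2)$, which omits $-1$. This proves \eqref{resolvent} with $\phi$ in place of $\phi_\tau$. In the weighted norm, the difference between the two operators at time $\tau$ is at most $Ce^{-2\delta\tau}$. It can be absorbed for $\tau$ beyond a fixed $\tau_0$. On $[0,\tau_0]$ we use Gronwall's lemma for weakly singular kernels. This proves \eqref{resolvent}.

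\medskip
\emph{Step 3: proof of (a).} Choose $\lambda\in(\lambda_*,0)$ and $\varpi=L\|\psi\|e^{\lambda\tau}$ with $L\ge1$. As long as $\|u\|\le\varpi\le\eta_0$, relations \eqref{volterra}, \eqref{quad} and \eqref{resolvent} give
$$\|u(\tau)\|\le C(\|\psi\|+L^2\|\psi\|^2)e^{\lambda\tau}.$$
This is at most $\varpi/2$ if we first take $L$ large and then $\|\psi\|$ small. Since $u(0)=0$, continuity shows that $\|u\|\le\varpi$ for all $\tau$. By \eqref{quad}, $P$ tends to $1/c_0$ uniformly and exponentially fast. So does its average $e^{-z}X$, and (a) follows from \eqref{policy}.

\medskip
\emph{Step 4: a growing mode.} Let $\theta<\theta_c$ and put $\lambda\triangleq3\lambda_*/4$. For $\psi=e^{ikz}$ and $\mathcal N=0$, the solution of \eqref{volterra} is $e^{-\nu k^2\tau}A(\tau)e^{ikz}$, where
\begin{equation}\label{mode}
A(\tau)+\kappa\int_0^\tau\phi_\tau(b)A(\tau-b)\,db=\phi_\tau(\tau),\qquad \kappa=ik .
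\end{equation}
We claim that $e^{-(\lambda+\nu k^2)\tau}A(\tau)$ is unbounded for some $k\ne0$. Let $(\xi_*,k_*)\in\mathcal Z$ attain $\lambda_*$.

Suppose first that $\hat h=h_\infty$, and take $k=k_*$. If the claim failed, the Laplace transform of $A$ would converge at $\xi_*$. Since $\phi_\tau=\phi$ and $1+ik_*\Phi(\xi_*)=0$, equation \eqref{mode} would give $\Phi(\xi_*)=0$, which is absurd.

Suppose next that $\hat h=h$ is as in Remark \ref{two}. Put $n_i(\tau)\triangleq\int_0^\tau e^{-d_ia}da+e^{-d_i\tau}/c_0$. Then $n_i'=1-d_in_i$, $n_1\ge n_2$, and
$$P_0\phi_\tau(b)=\sum_i\beta_i(d_i-\rho_0)e^{-d_ib}n_i(\tau-b).$$
For any complex $\kappa$, define $\ell_i$ by $(n_i\ell_i)'=-d_in_i\ell_i-\kappa n_iA$ and $\ell_i(0)=1$. Then \eqref{mode} says that $A=-\chi\ell$, where $\ell\triangleq\ell_1-\ell_2$ and $\chi\triangleq\beta_1\beta_2n_1n_2(d_2-d_1)/P_0^2$. Hence
$$\begin{pmatrix}\ell\\ \ell_2\end{pmatrix}'=\begin{pmatrix}-1/n_1&1/n_2-1/n_1\\ \kappa\chi&-1/n_2\end{pmatrix}\begin{pmatrix}\ell\\ \ell_2\end{pmatrix},\qquad \ell(0)=0,\quad\ell_2(0)=1 .$$
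As $\tau\to\infty$ we have $1/n_i\to d_i$ and $\chi\to B/(d_2-d_1)>0$, exponentially fast. The eigenvalues of the limit matrix solve $(\xi+d_1)(\xi+d_2)=B\kappa$. On an open half-plane containing $\{\re\kappa\ge0\}$, one root $\xi_+(\kappa)$ is analytic and has strictly the larger real part, and $\xi_*=\xi_+(ik_*)$. By variation of constants and Gronwall's lemma, $e^{-\xi_+\tau}(\ell,\ell_2)$ converges, locally uniformly in $\kappa$, to a multiple $\alpha(\kappa)$ of the eigenvector $(d_2-d_1,\xi_++d_1)$. So $\alpha$ is analytic.

For real $\kappa>0$ the off-diagonal entries are nonnegative, and the solution stays in the positive quadrant. Its pairing $j(\tau)$ with the positive left eigenvector of the limit matrix satisfies $j'\ge(\xi_+-Ce^{-d_1\tau})j$. Thus $\alpha(\kappa)\ne0$ for $\kappa>0$, and the zeros of $\alpha$ are isolated. Any $k$ close enough to $k_*$ with $\alpha(ik)\ne0$ proves the claim.

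\medskip
\emph{Step 5: nonlinear instability, and proof of (c).} We use the standard bootstrap from linear to nonlinear instability, as in \cite{GS}. Put $A_1(\tau)\triangleq e^{-\nu k^2\tau}A(\tau)$. By Step 4 there are times $T_j\to\infty$ at which $e^{-\lambda\tau}|A_1(\tau)|$ equals its maximum over $[0,T_j]$, and these maxima tend to infinity. For a small $\eta_1>0$ let
$$\epsilon_j\triangleq\frac{\eta_1}{|A_1(T_j)|}\to0,\qquad \psi_j(z)\triangleq\epsilon_j\cos kz,\qquad \varpi(\tau)\triangleq2\eta_1e^{\lambda(\tau-T_j)} .$$
The linear solution $u_0=\epsilon_j\re(A_1e^{ikz})$ satisfies $\|u_0\|\le\varpi/2$ on $[0,T_j]$. For large $j$ we also have $\epsilon_j\le\varpi(0)$. Since $2\lambda>\lambda_*$, relations \eqref{quad} and \eqref{resolvent} give $\|u-u_0\|\le C\varpi^2$ as long as $\|u\|\le\varpi$. If $\eta_1$ is small, this continues up to $T_j$. Then $u(T_j)$ has oscillation at least $2\eta_1-C\eta_1^2\ge\eta_1$. By uniqueness it is $2\pi/k$-periodic.

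Return to the variables $(t,z)$, and consider the solutions with horizon $T_j$ and datum $\psi_j$. By Lemma \ref{linear}, a subsequence converges locally uniformly to a solution $\rho_*$ of \eqref{fix} with $T=\infty$. It is periodic in $z$, and $\rho_*(0,\cdot)$ is not constant. If $P_*(t,\cdot)$ were constant for every $t$, then \eqref{budget} would make $\rho_*$ independent of $z$. So $P_*(t_0,\cdot)$ is nonconstant for some $t_0$. Replacing $T_j$ by $T_j-t_0$, we may assume that $t_0=0$.

The translates of $\rho_*$ in $z$ are uncountably many solutions. The choice $\hat h=h_\infty$ is available for every $h$, so this proves (c).

The stock proportion $\pi_*(x)$ of this solution at time $0$ is $(\mu/\sigma^2)[1+\partial_z\log(e^{-z}X_*)]$. The function $e^{-z}X_*(0,z)$ is periodic and nonconstant. Hence, for some $\eta>0$, the function $\pi_*$ takes values above $\mu/\sigma^2+\eta$ and below $\mu/\sigma^2-\eta$.

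\medskip
\emph{Step 6: proof of (b).} We combine the $\psi_j$ into a single datum
$$\psi(z)\triangleq\sum_n\vartheta_n(z)\,\psi_{j_n}(z-y_n).$$
Here $z_n\uparrow\infty$, and the $\vartheta_n$ are uniformly Lipschitz cutoffs, supported in $[z_n,z_{n+1}]$ and equal to $1$ on $[z_n+1,z_{n+1}-1]$. We take $j_n\uparrow\infty$ with $j_1$ large. Then $\psi$ is Lipschitz, vanishes at $\pm\infty$, and is as small as we wish.

We choose the parameters inductively so that the solution with datum $\psi$ and horizon $T_{j_n}$ satisfies
\begin{equation}\label{goal}
P(0,y_n+\cdot)\longrightarrow P_*(0,\cdot)\qquad\mbox{locally uniformly as }n\to\infty .
\end{equation}
The functions $P$ are uniformly bounded and uniformly H\"older. By \eqref{HP}, two of them are therefore close near $y_n$ as soon as the integral of $H(0,\cdot)$ near $y_n$ is small.

For general $r$, given $z_n$, pick any $j_n>j_{n-1}$. Compare the data $\psi$ and $\psi_{j_n}(\cdot-y_n)$ by Lemma \ref{key} with $\varphi=1/\cosh(z-y_n)$. The two data agree on $[z_n+1,z_{n+1}-1]$. If $y_n-z_n$ and $z_{n+1}-y_n$ are large enough, then $\int\varphi H(0)\,dz\le1/n$, whatever the later choices. This gives \eqref{goal}. By \eqref{policy}, the initial stock proportion at wealth $e^{y_n}x$ tends to $\pi_*(x)$. The first assertion of (b) follows.

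If $r\ge\rho_++2\Delta$, the sequence $y_n$ can be prescribed in advance. Take $\varphi=e^{\beta(z-y_n)}$ with $\beta=\Delta/(2\nu)$ in Lemma \ref{key}. Then
$$\Lambda\le\frac{\Delta^2}{8\nu}+\nu\beta^2-\beta(m-\rho_+-\Delta)-\rho_-\le-\frac{\Delta^2}{8\nu}-\rho_-<0 .$$
Let $\tilde\psi$ equal $\psi$ on $(-\infty,z_n+1]$ and $\psi_{j_n}(\cdot-y_n)$ beyond. For the pair $\tilde\psi$, $\psi_{j_n}(\cdot-y_n)$, the integral $\int\varphi H\,dz$ at the horizon is bounded independently of $j_n$. So we can choose $j_n$ large enough to make it at most $1/n$ at time $0$. Next compare $\tilde\psi$ with $\psi$, using the weight $1/\cosh(z-y_n)$. These data agree on $(-\infty,z_{n+1}-1]$, so a large $z_{n+1}$ makes the integral at time $0$ at most $1/n$. This gives \eqref{goal} again.

Finally, let $y_n$ take every rational value infinitely often. For every $x>0$ and every rational $y$, the number $\pi_*(e^{-y}x)$ is then a limit point of $F_1^T(0,x)/x$ as $T\to\infty$. Since $\pi_*$ is continuous, the second assertion of (b) follows.
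\fin

\begin{thebibliography}{99}

\bibitem{BRW} {\L}. Balbus, K. Reffett and {\L}. Wo\'zny, On uniqueness of time-consistent Markov policies for quasi-hyperbolic consumers under uncertainty, \emph{J. Econom. Theory} 176 (2018), 293--310.

\bibitem{BKM} T. Bj\"ork, M. Khapko and A. Murgoci, On time-inconsistent stochastic control in continuous time, \emph{Finance Stoch.} 21 (2017), 331--360.

\bibitem{BRS} V. I. Bogachev, M. R\"ockner and S. V. Shaposhnikov, Distances between transition probabilities of diffusions and applications to nonlinear Fokker--Planck--Kolmogorov equations, \emph{J. Funct. Anal.} 271 (2016), 1262--1300.

\bibitem{CH} J. C. Cox and C.-F. Huang, A continuous-time portfolio turnpike theorem, \emph{J. Econom. Dynam. Control} 16 (1992), 491--507.

\bibitem{DRB} P. H. Dybvig, L. C. G. Rogers and K. Back, Portfolio turnpikes, \emph{Rev. Financial Stud.} 12 (1999), 165--195.

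\bibitem{EL} I. Ekeland and A. Lazrak, The golden rule when preferences are time inconsistent, \emph{Math. Financ. Econ.} 4 (2010), 29--55.

\bibitem{EP1} I. Ekeland and T. A. Pirvu, Investment and consumption without commitment, \emph{Math. Financ. Econ.} 2 (2008), 57--86.

\bibitem{EP2} I. Ekeland and T. A. Pirvu, On a non-standard stochastic control problem, arXiv preprint, June 2008.

\bibitem{GRS} I. M. Gelfand, D. A. Raikov and G. E. Shilov, \emph{Commutative Normed Rings}, Chelsea, 1964.

\bibitem{GS} Y. Guo and W. A. Strauss, Instability of periodic BGK equilibria, \emph{Comm. Pure Appl. Math.} 48 (1995), 861--894.

\bibitem{HL} C. Harris and D. Laibson, Instantaneous gratification, \emph{Quart. J. Econom.} 128 (2013), 205--248.

\bibitem{Jin} X. Jin, Consumption and portfolio turnpike theorems in a continuous-time finance model, \emph{J. Econom. Dynam. Control} 22 (1998), 1001--1026.

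\bibitem{KKS} P. Krusell, B. Kuru\c{s}\c{c}u and A. A. Smith, Equilibrium welfare and government policy with quasi-geometric discounting, \emph{J. Econom. Theory} 105 (2002), 42--72.

\bibitem{KS} P. Krusell and A. A. Smith, Consumption-savings decisions with quasi-geometric discounting, \emph{Econometrica} 71 (2003), 365--375.

\bibitem{La} D. Lacker, On a strong form of propagation of chaos for McKean--Vlasov equations, \emph{Electron. Commun. Probab.} 23 (2018), no. 45.

\bibitem{LP} Q. Lei and C. S. Pun, Nonlocal fully nonlinear parabolic differential equations arising in time-inconsistent problems, arXiv:2110.04237.

\bibitem{LMW} Q. L\"u, B. Ma and H. Wang, Global well-posedness of fully nonlinear equilibrium HJB equations, arXiv:2612.24784.

\bibitem{MM} L. Maliar and S. Maliar, Ruling out multiplicity of smooth equilibria in dynamic games: a hyperbolic discounting example, \emph{Dyn. Games Appl.} 6 (2016), 243--261.

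\bibitem{Mb} O. Mbodji, Time consistent portfolio strategies for a general utility function, arXiv:2602.18157.

\bibitem{MP} O. Mbodji and T. A. Pirvu, Portfolio time consistency and utility weighted discount rates, \emph{Math. Financ. Econ.} (2025).

\bibitem{Yong} J. Yong, Time-inconsistent optimal control problems and the equilibrium HJB equation, \emph{Math. Control Relat. Fields} 2 (2012), 271--329.

\bibitem{Zv} A. K. Zvonkin, A transformation of the phase space of a diffusion process that removes the drift, \emph{Math. USSR Sb.} 22 (1974), 129--149.

\end{thebibliography}

\end{document}
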